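# On Early Stopping for Filtering-Clustering: A Last-Iterate Oracle Inequality and Faster Rates than Trend Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of generalized dual gradient ascent (GDGA) for filtering-clustering problems measures how quickly the iterates approach the optimal solution. We ask how well the iterates estimate the signal behind the data, and show that they can be polynomially better than their own limit. We first prove an oracle inequality for the last iterate of GDGA and of its accelerated variant, valid for every difference operator, every $\ell_p$-penalty and every differentiable strongly convex loss. For $\ell_1$-trend filtering of any order $k$, it implies that early-stopped GDGA attains the minimax rate $n^{-2s/(2s+1)}$, with no logarithmic factor, on signals of piecewise smoothness $s\in(k+1,k+3/2]$ whose $k$-th derivative has jumps of arbitrary size. Trend filtering itself cannot improve on $n^{-(2k+2)/(2k+3)}$ over these classes. For total variation denoising, stopping early thus improves $n^{-2/3}$ to $n^{-3/4}$. We also prove matching limitations for plain GDGA: running it a constant factor longer destroys the gain, and no choice of tuning parameters gains more than half a derivative.

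## 1 Introduction

Many estimators in statistics and imaging penalize differences of the fitted values. Ho, Lin and Jordan [10] treat them together as the *filtering-clustering problem*

$$\min_{\beta\in\mathbb R^n}\ f(\beta)+\lambda\sum_j\|D_j\beta\|_p, \tag{1}$$

which includes $\ell_1$-trend filtering [11, 19] and convex clustering [7]. They solve it by *generalized dual gradient ascent* (GDGA) and derive linear convergence from a global error bound. Special cases and accelerated versions of this algorithm are widely used [1, 2, 4, 7]. In these analyses an iterate is judged by how well it solves (1).

The statistical theory of trend filtering concerns the exact solution. At order $k$ it attains the minimax rate $n^{-(2k+2)/(2k+3)}$ when the $k$-th derivative of the signal has bounded variation [12, 19], and nearly parametric rates on splines with few, well-separated knots [8, 16]. Comparing an iterate with the solution transfers these guarantees to late iterates, but it cannot show that an iterate is better. This leaves a natural question: *should GDGA be run to convergence at all?*

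For linear methods, early stopping is known to act as a regularizer and to exploit more smoothness than a quadratic penalty does [3, 18]. Those arguments are spectral, and they do not apply once the projection in GDGA is active. Iterative regularization with nonsmooth penalties is studied in [13, 14], where the algorithm moves toward an interpolant of the data and the bounds depend on the norm of the noise. In our setting the limit is already a regularized estimator.

A separate literature designs estimators for piecewise smooth signals, by wavelet thresholding [9], by local polynomial fits [5], or by fitting a sparse and a smooth component jointly [6, 17]. The rates below are therefore attainable by other means. To our knowledge, it was not known that an unmodified solver for trend filtering attains them on its way to a worse solution.

**Our contributions.** We establish three results.

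1. We prove a deterministic oracle inequality for the last iterate of plain and accelerated GDGA on any problem of the form (1). No error bound is needed. The smooth part of the signal enters as a *drift* of the dual variable and is not charged to the penalty.

2. For trend filtering of every order $k$, we show that early stopping attains the minimax rate for piecewise smoothness $s\in(k+1,k+3/2]$. Exact trend filtering of any order is polynomially slower on these classes. When $k=0$, the accelerated variant uses the optimal number of iterations among local algorithms.

3. We show that the result is sharp for plain GDGA. The stopping time is determined up to a constant factor, and the rate $n^{-(2k+3)/(2k+4)}$ cannot be improved even for piecewise polynomial signals.

**Paper Organization.** Section 2 introduces the algorithms and the signal classes. Section 3 proves the oracle inequality, and Section 4 applies it to trend filtering. Section 5 contains the lower bounds. The longer proofs are collected in Section 6, and Section 7 discusses what remains open.

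**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The matrix $D$ stacks the $D_j$, and $\|a\|_{1,p}=\sum_j\|a_j\|_p$. The normal cone of a convex set $K$ at $u$ is $\mathcal N_K(u)$. Positive constants $c,C,C_0,C_1,\dots$ depend only on the orders of the difference operators involved, and unnumbered ones may change between lines. The meaning of "$n$ large" may also depend on the class parameters $s$ and $\delta$.

## 2 Background

This section describes the algorithms for the general problem (1), and then the statistical model for trend filtering.

### 2.1 Filtering-clustering problems and GDGA

Let $q$ be the exponent conjugate to $p$, and define

$$K=\{u:\|u_j\|_q\le\lambda\text{ for all }j\},\qquad \beta(u)=\operatorname*{argmin}_\beta\ \{f(\beta)+\langle u,D\beta\rangle\}=\nabla f^*(-D^\top u).$$

The solution of (1) is $\hat\beta_\lambda=\beta(u^*)$, where $u^*$ minimizes $f^*(-D^\top u)$ over $K$. It satisfies $D\hat\beta_\lambda\in\mathcal N_K(u^*)$.

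**Assumption 2.1.** *The loss $f$ is differentiable and $1$-strongly convex, and the step size satisfies $0<\eta\le 1/(2\|D\|^2)$.*

> **Algorithm 1: Plain and accelerated GDGA**
>
> Set $u_0=x_0=0$ and $T_0=0$. For $t=0,1,\dots$:
>
> 1. Let $\gamma_t=\eta$ (plain), or let $\gamma_t>0$ solve $\gamma_t^2=\eta(T_t+\gamma_t)$ (accelerated).
> 2. Set $T_{t+1}=T_t+\gamma_t$ and $\tilde u_t=(T_tu_t+\gamma_tx_t)/T_{t+1}$.
> 3. Set $u_{t+1}=\mathrm{proj}_K\big(\tilde u_t+\eta D\beta(\tilde u_t)\big)$.
> 4. Set $x_{t+1}=x_t+(\gamma_t/\eta)(u_{t+1}-\tilde u_t)$.
>
> The estimate after $t$ iterations is $\beta_t=\beta(u_t)$.

In the plain variant, $x_t=\tilde u_t=u_t$ and $T_t=\eta t$. This is the algorithm of [10] with exact inner minimization, written in the variable $u=-\lambda\alpha$. The accelerated variant is the fast dual method of Beck and Teboulle [1, 2], and it has $\eta t^2/4\le T_t\le\eta t^2$. Both variants satisfy

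$$\eta\le\gamma_t,\qquad \gamma_t^2\le\eta T_{t+1}. \tag{2}$$

### 2.2 Trend filtering and piecewise smooth signals

Fix $k\ge0$ and put $m=k+1$. We observe

$$y=\theta+\xi,\qquad \theta_i=g(i/n),\qquad \xi\sim N(0,I_n).$$

The risk of an estimator is $\mathcal R(\hat\beta,g)=n^{-1}\mathbb E\|\hat\beta-\theta\|^2$.

Trend filtering of order $k$ is (1) with $f(\beta)=\frac12\|y-\beta\|^2$, $p=1$, and $D\in\mathbb R^{(n-m)\times n}$ the $m$-th forward difference matrix. Thus $K=[-\lambda,\lambda]^{n-m}$ and $\beta(u)=y-D^\top u$. Since $\|D\|\le2^m$, we fix any $\eta\le2^{-2m-1}$. We extend dual vectors by zero to $\mathbb Z$, so that $D^\top u=(-1)^m\Delta^mu$, where $(\Delta u)_i=u_i-u_{i-1}$.

**Definition 1.** *Let $m<s\le m+1$, $B\ge0$ and $0<\delta\le1/2$. A function $g=g_0+g_1$ belongs to $\mathcal H(s,B,\delta)$ if there are knots $0=\kappa_0<\dots<\kappa_{S+1}=1$, at least $\delta$ apart, such that:*

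- *$g_0$ is a polynomial of degree at most $k$ plus a linear combination of the functions $(x-\kappa_l)_+^k$, $1\le l\le S$;*
- *$g_1$ is an $m$-fold integral of a function $\psi$ with $|\psi|\le B$, and $|\psi(x)-\psi(x')|\le B|x-x'|^{s-m}$ on each $(\kappa_l,\kappa_{l+1})$.*

*We write $\mathcal H^s=\mathcal H(s,1,\delta)$ for a fixed $\delta$.*

Here $(x)_+^0=1\{x>0\}$, and the coefficients of $g_0$ are unrestricted. For $k=0$, the class consists of piecewise $s$-Hölder functions with jumps of any size at unknown locations.

We use one test function throughout. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For $\ell\ge1$, the *bump* $\phi_{z,\ell}(i)=\phi((i-z)/\ell)$ has sum and squared norm of order $\ell$. Its $m$-th difference has $O(\ell)$ nonzero entries, each of size $O(\ell^{-m})$.

## 3 Last-Iterate Oracle Inequality

In this section we consider the general problem (1) under Assumption 2.1. We first tilt the dual objective so that it measures estimation error, and then bound the tilted objective along the iterates.

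### 3.1 A tilted dual objective

Fix any target $\theta\in\mathbb R^n$ and any dual vector $b$. Put $\xi=-\nabla f(\theta)$ and $a=D\theta-b$, and define

$$G(u)=f^*(-D^\top u)+f(\theta)+\langle b,u\rangle+\lambda\|a\|_{1,p},$$

$$\mathcal E(u)=\|\xi-D^\top u\|^2+2\big(\lambda\|a\|_{1,p}-\langle a,u\rangle\big).$$

Both functions are convex, and $\nabla G(u)=b-D\beta(u)$.

**Lemma 3.1.** *For $u\in K$, we have $\|\beta(u)-\theta\|^2\le2G(u)\le\mathcal E(u)$.*

*Proof.* Let $F=f+\langle D^\top u,\cdot\rangle$. Then

$$G(u)=\big[F(\theta)-\min F\big]+\big[\lambda\|a\|_{1,p}-\langle a,u\rangle\big].$$

The second bracket is nonnegative on $K$. The function $F$ is $1$-strongly convex, with minimizer $\beta(u)$ and $\nabla F(\theta)=D^\top u-\xi$. Hence the first bracket lies between $\frac12\|\beta(u)-\theta\|^2$ and $\frac12\|\xi-D^\top u\|^2$. □

### 3.2 A potential with a moving anchor

The usual potential for gradient methods adds a weighted objective value to the squared distance from a fixed point [1, 2]. Algorithm 1 does not minimize $G$, since its steps also contain the drift $b$. We compensate by letting the reference point move with this drift.

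Fix $t\ge1$, write $T=T_t$, and suppose that

$$v\in K,\qquad v+2Tb\in K. \tag{3}$$

Define $r_j$ by $u_{j+1}=\tilde u_j+\eta(b-r_j)$, and set

$$w_j=x_j-v-T_jb,\qquad V_j=T_jG(u_j)+\tfrac12\|w_j\|^2,\qquad z_j=v+\Big(T_j+\frac{\eta T_{j+1}}{\gamma_j}\Big)b .$$

By (2), for $j<t$ the point $z_j$ lies on the segment joining the two points in (3).

**Lemma 3.2.** *For $0\le j<t$, with $Q_j=\frac{\eta^2}2\|D^\top(b-r_j)\|^2$,*

$$V_{j+1}-V_j\le\gamma_jG(z_j)+\Big(\frac{\gamma_j^2}2-\eta T_{j+1}\Big)\|r_j\|^2+T_{j+1}Q_j. \tag{4}$$

*Proof.* The projection step gives $r_j-\nabla G(\tilde u_j)\in\mathcal N_K(u_{j+1})$. Since $\nabla f^*$ is $1$-Lipschitz and $G$ is convex, every $z\in K$ satisfies

$$G(u_{j+1})\le G(z)+\langle\nabla G(\tilde u_j),u_{j+1}-z\rangle+Q_j\le G(z)+\langle r_j,u_{j+1}-z\rangle+Q_j .$$

Take $z=u_j$ with weight $T_j$ and $z=z_j$ with weight $\gamma_j$. The definitions of $\tilde u_j$ and $z_j$ give

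$$T_{j+1}u_{j+1}-T_ju_j-\gamma_jz_j=\gamma_jw_j-\eta T_{j+1}r_j .$$

Therefore

$$T_{j+1}G(u_{j+1})-T_jG(u_j)\le\gamma_jG(z_j)+\gamma_j\langle r_j,w_j\rangle-\eta T_{j+1}\|r_j\|^2+T_{j+1}Q_j .$$

Finally, $w_{j+1}=w_j-\gamma_jr_j$, so adding $\frac12(\|w_{j+1}\|^2-\|w_j\|^2)$ cancels the inner product and yields (4). □

**Theorem 3.3** (Oracle inequality)**.** *For every $\theta$, every $t\ge1$ and every pair $(v,b)$ satisfying (3), both variants of Algorithm 1 obey*

$$\|\beta_t-\theta\|^2+\frac{\|x_t-v-Tb\|^2}{T}\le\Big(1+\frac{2\eta}T\Big)\max\{\mathcal E(v),\mathcal E(v+2Tb)\}+\frac{\|v\|^2}T .$$

*Proof.* Denote the maximum by $\bar{\mathcal E}$. Lemma 3.1 and convexity give $2G(z_j)\le\bar{\mathcal E}$. The step size condition gives $Q_j\le\eta^2\|D^\top b\|^2+\frac\eta2\|r_j\|^2$. By (2), the total coefficient of $\|r_j\|^2$ in (4) is then nonpositive, and

$$V_{j+1}-V_j\le\gamma_j\big(\bar{\mathcal E}/2+\eta T\|D^\top b\|^2\big).$$

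The triangle inequality at the two points in (3) gives $T^2\|D^\top b\|^2\le\bar{\mathcal E}$. Sum over $j<t$, use $V_0=\frac12\|v\|^2$, and apply Lemma 3.1 to $u_t$. □

The theorem is deterministic, so $v$ and $b$ may depend on the noise. The choice $(\theta,v,b)=(\hat\beta_\lambda,u^*,0)$ recovers the known bound $\|\beta_t-\hat\beta_\lambda\|^2\le\|u^*\|^2/T$ of [2].

The new freedom is $b$, which removes part of $D\theta$ from the penalty term in $\mathcal E$. Condition (3) forces each block of $b$ to have norm at most $\lambda/T$, so this freedom disappears as the algorithm converges.

## 4 Early Stopping for Trend Filtering

From now on we work in the model of Section 2.2, and we call $h=T_t^{1/(2m)}$ the *bandwidth* at iteration $t$.

The following informal picture guides the proofs. Between knots, the dual variable drifts at speed $D\theta=O(n^{-m})$. Until it reaches the boundary of $K$, the algorithm acts there as a linear smoother of bandwidth $h$. At a large knot the dual variable saturates quickly, which protects the knot from smoothing. We stop after the knots have saturated and before the smooth pieces do.

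### 4.1 Minimax rate

The next proposition is proved in Section 6.1.

**Proposition 4.1.** *There is a constant $C_0$ with the following property. Let $g\in\mathcal H(s,B,\delta)$, and suppose that*

$$4m\le h\le\delta n/10,\qquad \lambda\ge C_0\big(Bh^{2m}n^{-m}+h^{m-1/2}\sqrt{\log n}\big). \tag{5}$$

*Then both variants of Algorithm 1 satisfy*

$$\mathbb E\|\beta_t-\theta\|^2\le C\Big(\frac nh+B^2n\Big(\frac hn\Big)^{2s}+\frac{\lambda^2h^{1-2m}+\log^3n}{\delta}\Big). \tag{6}$$

*For plain GDGA with $B=0$, the same bound holds for $\mathbb E\|u_t\|^2/T_t$.*

**Theorem 4.2** (Minimax rate of early-stopped GDGA)**.** *Let $k+1<s\le k+3/2$ and $h_s=n^{2s/(2s+1)}$. Run either variant with $\lambda_s=2C_0h_s^{2m}n^{-m}$, and stop at the first index $t_s$ for which $T_{t_s}\ge h_s^{2m}$. For $n$ large,*

$$\sup_{g\in\mathcal H^s}\mathcal R(\beta_{t_s},g)\le\frac C\delta\,n^{-2s/(2s+1)} .$$

*Proof.* At iteration $t_s$ we have $h/h_s\to1$. Since $s>m$, the ratio $h^{m+1/2}/n^m$ grows as a positive power of $n$, so (5) holds for $n$ large. Since $2s\le2m+1$,

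$$\lambda_s^2h^{1-2m}\le Cn(h/n)^{2m+1}\le Cn(h/n)^{2s}.$$

Every term in (6) is therefore at most $C\delta^{-1}n^{1/(2s+1)}$. □

The class $\mathcal H^s$ contains a Hölder ball of smoothness $s$, on which every estimator has worst-case risk of order at least $n^{-2s/(2s+1)}$ [20]. The rate in Theorem 4.2 is thus minimax.

Knowledge of $s$ can be avoided by a standard hold-out device. Draw an independent $\zeta\sim N(0,I_n)$. Then $y^\pm=(y\pm\zeta)/\sqrt2$ are independent samples with signal $\theta/\sqrt2$. Run the algorithm on $y^+$ with each dyadic number in $[1,n]$ in place of $h_s$, and select the output closest to $y^-$.

Let $M$ be the largest component of the noise in $y^-$ along a normalized difference of two candidates, so that $\mathbb EM^2=O(\log^2n)$. Expanding the squares shows that the Euclidean error of the selected candidate exceeds that of any other by at most $2M$. After multiplication by $\sqrt2$, it attains the rate of Theorem 4.2 for every admissible $s$.

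### 4.2 Number of iterations

For fixed $\eta$, the stopping time $t_s$ is of order $h_s^{2m}$ for plain GDGA and $h_s^m$ for accelerated GDGA. The next lemma, proved in Section 6.2, shows that plain GDGA cannot reach the minimax rate in $o(t_s)$ iterations.

**Lemma 4.3.** *For every signal, every $\lambda>0$ and every $t\ge0$, plain GDGA satisfies*

$$\mathbb E\|\beta_t-\theta\|^2\ge\frac14\Big\lfloor\frac{n}{C(1+h)}\Big\rfloor .$$

For $k=0$ there is a bound that covers other algorithms. Call an estimator *$t$-local* if its $i$-th coordinate depends only on the $y_j$ with $|j-i|\le t$. This includes every method that performs $t$ rounds of multiplication by $D$ and $D^\top$, interleaved with coordinatewise operations.

**Proposition 4.4.** *Let $k=0$. Every $t$-local estimator has worst-case risk at least $1/(2t+1)$ on $\mathcal H^s$. Hence accelerated GDGA attains the minimax rate with the smallest possible order of $t$.*

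*Proof.* The class contains all constant functions. Give the constant a centered Gaussian prior and let its variance tend to infinity. The Bayes risk of estimating it from $2t+1$ observations tends to $1/(2t+1)$. A risk of order $1/h_s$ therefore requires $t$ of order at least $h_s$. □

## 5 Limits of Early Stopping

We now show that the gain is lost when plain GDGA runs longer, and that it cannot exceed half a derivative. It suffices to consider the piecewise polynomials

$$\mathcal P=\{x^m/m!\}\cup\{H(x-1/2)_+^k:H\ge0\},$$

which lie in every class $\mathcal H^s$.

### 5.1 Running past the stopping time

The first lemma bounds the optimality residual of an iterate.

**Lemma 5.1.** *For plain GDGA and $t\ge1$, there is $\nu\in\mathcal N_K(u_t)$ with $\|D\beta_t-\nu\|^2\le2n\lambda^2/T_t^2$.*

*Proof.* Use (4) with $b=0$ and $v=u^*$, so that $z_j=u^*$ and $Q_j\le\frac\eta4\|r_j\|^2$. Summing and using $G(u_t)\ge G(u^*)$ gives

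$$\frac{\eta^2}4\sum_{j<t}(3j+1)\|r_j\|^2\le\frac12\|u^*\|^2\le\frac12n\lambda^2 .$$

The map $u_j\mapsto u_{j+1}$ is nonexpansive, so $\|r_j\|$ is nonincreasing. Since $\sum_{j<t}(3j+1)\ge t^2$, we obtain $\|r_{t-1}\|^2\le2n\lambda^2/T_t^2$.

Take $\nu=r_{t-1}+D\beta_{t-1}\in\mathcal N_K(u_t)$. Then $D\beta_t-\nu=-(I-\eta DD^\top)r_{t-1}$, whose norm is at most $\|r_{t-1}\|$. □

The second lemma quantifies the familiar staircasing effect of nonsmooth penalties [15], in a form that applies to approximate solutions. It is proved in Section 6.3.

**Lemma 5.2.** *Let $g(x)=x^m/m!$ and $\ell=\lceil n^{2m/(2m+1)}\rceil$. For $n$ large, there is a random variable $N$, depending only on $\xi$ and satisfying $\mathbb EN\ge cn/\ell$, such that*

$$\|\beta(u)-\theta\|^2+\frac{n^{2m}}{\ell}\,\|D\beta(u)-\nu\|^2\ge N$$

*for all $\lambda>0$, $u\in K$ and $\nu\in\mathcal N_K(u)$.*

**Theorem 5.3** (Loss of the gain)**.** *Let $g(x)=x^m/m!$ and let $n$ be large. There is a constant $C_1$ such that, for every $\lambda>0$, plain GDGA satisfies*

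$$\mathcal R(\beta_t,g)\ge c\,n^{-(2k+2)/(2k+3)}\qquad\text{whenever }T_t\ge C_1\lambda n^m .$$

*The same lower bound holds for $n^{-1}\mathbb E\inf_{\lambda>0}\|\hat\beta_\lambda-\theta\|^2$.*

*Proof.* By Lemma 5.1, the residual term in Lemma 5.2 is at most $2n/(C_1^2\ell)$. This is at most $\frac12\mathbb EN$ when $C_1$ is large. For the exact solution the residual vanishes for every $\lambda$. □

In particular, at $\lambda=\lambda_s$ the iterate $\beta_{t_s}$ is minimax, while every iterate with $t\ge2C_0C_1t_s$ is suboptimal by a power of $n$.

### 5.2 Half a derivative is optimal

**Theorem 5.4** (Saturation of GDGA)**.** *For $n$ large, every $\lambda>0$ and every $t\ge0$, plain GDGA satisfies*

$$\sup_{g\in\mathcal P}\mathcal R(\beta_t,g)\ge c\,n^{-(2k+3)/(2k+4)} .$$

*Proof.* Let $h_*=n^{(2m+1)/(2m+2)}$. If $h\le h_*$, apply Lemma 4.3. If $T_t\ge C_1\lambda n^m$, apply Theorem 5.3. In the remaining case,

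$$\Lambda:=\lambda^2h^{1-2m}\ge c\,h^{2m+1}n^{-2m}\ge c\,n/h_* .$$

Take $g=H(x-1/2)_+^k$. Uniformly in $H$, we have

$$\mathbb E\|u_t\|^2\le Ch\lambda^2. \tag{7}$$

For $h>n/20$, this follows from $u_t\in K$. Otherwise it follows from Proposition 4.1 with $B=0$ and $\delta=1/2$: the lower bound on $\Lambda$ implies (5), and also $n/h+\log^3n\le C\Lambda$.

Choose $i$ with $(D\theta)_i>0$. The $i$-th coordinate of $u_t$ is the projection onto $[-\lambda,\lambda]$ of

$$(u_{t-1})_i+\eta\big(D\theta+D\xi-DD^\top u_{t-1}\big)_i .$$

The terms involving $u_{t-1}$ are bounded independently of $H$. For large $H$, this coordinate therefore equals $\lambda$ with probability at least $3/4$. Thus $\bar u=\mathbb Eu_t$ satisfies $\|\bar u\|_\infty\ge\lambda/2$, and (7) gives $\|\bar u\|^2\le Ch\lambda^2$.

Telescoping gives $\|\bar u\|_\infty^2\le2\|\bar u\|\|\Delta\bar u\|$. Parseval's identity and Hölder's inequality give $\|\Delta\bar u\|^m\le\|\bar u\|^{m-1}\|\Delta^m\bar u\|$. Together,

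$$(\lambda/2)^{2m}\le2^m\|\bar u\|^{2m-1}\|D^\top\bar u\| ,$$

so $\|D^\top\bar u\|^2\ge c\Lambda\ge cn/h_*$. Since $-D^\top\bar u$ is the bias of $\beta_t$, the theorem follows. □

Theorem 4.2 with $s=k+3/2$ matches this bound.

### 5.3 Trend filtering of other orders

Changing the order of the exact estimator does not recover the gain. The proof is in Section 6.4.

**Proposition 5.5.** *For any fixed $k'\ge0$ and $n$ large, the exact trend filtering estimator of order $k'$ satisfies*

$$\inf_{\lambda>0}\ \sup_{g\in\mathcal H^s}\mathcal R\big(\hat\beta^{(k')}_\lambda,g\big)\ge c\,n^{-(2k+2)/(2k+3)} .$$

## 6 Proofs

This section contains the four arguments deferred above.

### 6.1 Proof of Proposition 4.1

We construct a drift $b$ from the smooth part of the signal, and an anchor $v=Z+\Phi$ in which $Z$ absorbs the noise and $\Phi$ saturates the knots. Write $T=T_t=h^{2m}$, $\Lambda=\lambda^2h^{1-2m}$ and

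$$d(x)=\min_{0\le l\le S+1}|x-n\kappa_l| .$$

**Step 1: the drift.** Extend $\psi$ by zero outside $[0,1]$, and extend $g_1$ as its $m$-fold integral. Fix a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Let $\omega$ be its rescaling to $[-h/n,h/n]$. Let $\tilde\theta$ be the vector of samples of $g_0+\omega*g_1$.

For a bounded function $\varphi$, define

$$(\mathcal M\varphi)_i=n^{-m}\int_{[0,1]^m}\varphi\Big(\frac{i+z_1+\dots+z_m}n\Big)\,dz .$$

This is the $m$-th forward difference of the samples of an $m$-fold integral of $\varphi$. Put $\psi_1(x)=\psi(x)1\{d(nx)>5h\}$ and $b=\mathcal M(\omega*\psi_1)$.

Both $b_i$ and $(D^\top b)_i$ depend only on the values $\psi_1(x)$ with $|nx-i|\le2h$. Hence $b$ vanishes outside $\{1,\dots,n-m\}$, and

$$|b_i|\le CBn^{-m},\qquad b_i=0\ \text{ if } d(i)\le3h. \tag{8}$$

Set $o_i=B(h/n)^{s-m}$ if $d(i)>7h$, and $o_i=B$ otherwise. The second case covers at most $Ch/\delta$ indices. Taylor's formula and the moment conditions give

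$$|\tilde\theta_i-\theta_i|\le C(h/n)^mo_i.$$

Up to sign, $(D^\top b)_i$ is $n^{-2m}$ times an average of values of $\omega^{(m)}*\psi_1$. The function $\omega^{(m)}$ has integral zero and $L^1$-norm $C(n/h)^m$, so $T|(D^\top b)_i|\le C(h/n)^mo_i$ as well. Since (5) gives $B^2h^{2m+1}n^{-2m}\le C\Lambda$,

$$\|\tilde\theta-\theta\|^2+T^2\|D^\top b\|^2\le C\big(B^2n(h/n)^{2s}+\Lambda/\delta\big). \tag{9}$$

Write $a=D\tilde\theta-b=a^0+a^1$, where $a^0$ comes from $g_0$ and $a^1=\mathcal M(\omega*(\psi-\psi_1))$. The vector $a^1$ is supported where $d(i)\le7h$ and has entries $O(Bn^{-m})$. By (5),

$$\lambda\|a^1\|_1\le C\Lambda/\delta. \tag{10}$$

The $m$-th differences of $(x-\kappa_l)_+^k$ are multiples of B-spline values. They are nonnegative and vanish unless $|i-n\kappa_l|\le m$. Thus each nonzero entry of $a^0$ lies within distance $m$ of some $n\kappa_l$ with $1\le l\le S$, and has the sign $\sigma_l\in\{\pm1\}$ of the corresponding coefficient of $g_0$.

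**Step 2: the noise.** Partition $\{1,\dots,n\}$ into blocks of consecutive indices. Each $i$ with $d(i)\le2m$ is a singleton, and the remaining runs are cut into blocks of length between $h$ and $3h$. Let $\Pi$ be the orthogonal projection onto the vectors that are polynomial of degree at most $k$ on every block.

The rank of $\Pi$ is at most $C(n/h+1/\delta)\le Cn/h$. Its range contains $\ker D$, so $\xi-\Pi\xi=D^\top Z$ for a unique $Z$.

The vector $q_i(j)=\binom{j-i-1}{k}1\{j>i\}$ satisfies $Dq_i=e_i$. Hence $Z_i=\langle(I-\Pi)q_i,\xi\rangle$. Now $q_i$ is polynomial on every block not containing $i$, so $Z_i=0$ if $d(i)\le2m$.

For any other $i$, the block containing $i$ splits into the parts $j\le i$ and $j>i$, and $q_i$ is polynomial on each. The shorter part has at most $C\min\{d(i),h\}$ elements. Subtracting the polynomial that matches $q_i$ on the longer part gives

$$\operatorname{Var}Z_i\le C\min\{d(i),h\}^{2m-1},\qquad\text{and so}\qquad \mathbb E\|\Pi\xi\|^2+\frac{\mathbb E\|Z\|^2}T\le\frac{Cn}h. \tag{11}$$

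For $A=C\sqrt{\log n}$ with $C$ large, the Gaussian tail bound shows that the event

$$E=\big\{|Z_i|\le A\min\{d(i),h\}^{m-1/2}\text{ for all }i\big\}$$

has probability at least $1-n^{-2m}$.

**Step 3: the knots.** We interpolate the signs $\sigma_l$ while leaving room for $Z$. This idea is used for the exact estimator by Ortelli and van de Geer [16]; we implement it with dyadic bumps.

Let $\ell_j=2^jm$, and let $J$ be the largest index with $\ell_J\le h$. Put

$$\epsilon_j=A(4\ell_j)^{m-1/2}\quad(0\le j<J),\qquad \epsilon_J=\lambda-\sum_{j<J}\epsilon_j .$$

For $C_0$ large, (5) gives $\epsilon_J\in[0,\lambda]$. Define

$$\Phi=\sum_{l=1}^S\sigma_l\sum_{j=0}^J\epsilon_j\,\phi_{n\kappa_l,\ell_j}.$$

The contributions of different knots have disjoint supports, and so do their $m$-th differences. Therefore

$$\|D^\top\Phi\|^2\le CS\Big(\sum_{j\le J}\epsilon_j\ell_j^{1/2-m}\Big)^2\le\frac{C(\log^3n+\Lambda)}\delta,\qquad \frac{\|\Phi\|^2}T\le\frac{C\Lambda}\delta. \tag{12}$$

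Let $v=Z+\Phi$. On $E$, we verify (3) coordinate by coordinate, using (8).

- If $d(i)\le2m$, then $Z_i=b_i=0$ and $|\Phi_i|\le\lambda$.
- If $2\ell_j\le d(i)<4\ell_j$ for some $j<J$, then $b_i=0$, $|\Phi_i|\le\lambda-\epsilon_j$ and $|Z_i|\le\epsilon_j$.
- If $d(i)\ge2\ell_J$, then $\Phi_i=0$, and $|Z_i|+2T|b_i|\le\lambda$ by (5) with $C_0$ large.

**Step 4: conclusion.** On the support of $a^0$, both $v$ and $v+2Tb$ equal $\lambda\operatorname{sign}(a^0)$. On $E$, each $z\in\{v,v+2Tb\}$ therefore satisfies

$$\lambda\|a\|_1-\langle a,z\rangle\le2\lambda\|a^1\|_1 ,$$

$$\|y-\tilde\theta-D^\top z\|\le\|\Pi\xi\|+\|\theta-\tilde\theta\|+\|D^\top\Phi\|+2T\|D^\top b\| .$$

Apply Theorem 3.3 with target $\tilde\theta$. Together with (9)–(12), it bounds $\mathbb E[\|\beta_t-\theta\|^21_E]$ by the right side of (6). For plain GDGA with $B=0$, we have $x_t=u_t$ and $b=0$. The same argument then bounds $\mathbb E[\|u_t\|^21_E]/T$, because $\|u_t\|^2\le2\|u_t-v\|^2+2\|v\|^2$.

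Off $E$, use $\|u_t\|^2\le n\lambda^2$ and $\|\beta_t-\theta\|^2\le2\|\xi\|^2+Cn\lambda^2$. Since $\mathbb P(E^c)\le n^{-2m}$, the Cauchy–Schwarz inequality shows that $E^c$ contributes at most $C(1+\Lambda)$ to either expectation. □

### 6.2 Proof of Lemma 4.3

Run plain GDGA on two data vectors $y$ and $y'$. Put $e=y'-y$, and let $w_j=u_j'-u_j$. Nonexpansiveness of the projection and $\eta\|D\|^2\le1$ give

$$\|w_{j+1}\|^2\le\|w_j\|^2+2\eta\langle D^\top w_j,e-D^\top w_j\rangle+\eta\|e-D^\top w_j\|^2\le\|w_j\|^2+\eta\|e\|^2 .$$

Hence $\|w_t\|\le h^m\|e\|$.

Let $\chi\in\mathbb R^n$ be a unit vector with $h^m\|D\chi\|\le1/2$. If $y'=y+z\chi$ with $z>0$, then

$$\langle\chi,\beta_t'-\beta_t\rangle=z-\langle D\chi,w_t\rangle\ge z/2 .$$

Condition on the component of $\xi$ orthogonal to $\chi$. Then $\langle\chi,\beta_t\rangle$ is a function of a standard normal variable with slope at least $1/2$, so its variance is at least $1/4$.

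Normalized bumps at scale $C(1+h)$ provide $\lfloor n/(C(1+h))\rfloor$ such vectors with disjoint supports. Bessel's inequality completes the proof. □

### 6.3 Proof of Lemma 5.2

Choose at least $cn/\ell$ disjoint windows $W\subset\{1,\dots,n-m\}$, each consisting of $w=(2m+1)\ell$ consecutive indices. Split each window into $2m+1$ intervals of length $\ell$, and call the first, third, fifth, and so on $I_0,\dots,I_m$.

For a vector $z$ on $W$, let $M(z)$ be its largest absolute partial sum and $\Sigma z$ its $m$-fold cumulative sum, both started at the left end of $W$. Given nodes $i_j\in I_j$, let $[\,\cdot\,]$ denote the $m$-th divided difference at these nodes. The nodes are at least $\ell$ apart and $\|\Sigma z\|_\infty\le w^{m-1}M(z)$. Also, $\Sigma\mathbf 1$ is a polynomial of degree $m$ with leading coefficient $1/m!$. Thus, for every choice of nodes,

$$|[\Sigma z]|\le C_2M(z)/w,\qquad [\Sigma\mathbf 1]=1/m!. \tag{13}$$

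Write $\xi_W=\zeta\mathbf 1/\sqrt w+\xi'$, where $\zeta$ is standard normal and independent of the centered vector $\xi'$. Call $W$ *good* if

$$M(\xi')\le4\sqrt w\qquad\text{and}\qquad\zeta>5C_2\,m! .$$

Since $M(\xi')\le2M(\xi_W)$, Kolmogorov's inequality gives the first event probability at least $3/4$. Each window is therefore good with probability at least $c$.

Fix $\lambda$, $u$ and $\nu$, and put $e=\beta(u)-\theta$ and $\rho=D\beta(u)-\nu$. We claim that every good window satisfies

$$\|e_W\|^2+n^{2m}\ell^{-1}\|\rho_W\|^2\ge c_1. \tag{14}$$

We may assume $\|e_W\|\le1$, so that $M(e_W)\le\sqrt w$. Since $D^\top u=\xi-e$, the vector $(-1)^mu$ differs on $W$ from $\Sigma\xi_W-\Sigma e_W$ by a polynomial of degree at most $k$. If every $I_j$ contained a node at which $u=\lambda$, then (13) would give

$$0=[\Sigma\xi_W]-[\Sigma e_W]\ge w^{-1/2}\big(\zeta/m!-5C_2\big)>0 .$$

Hence $u<\lambda$ throughout some $I_j$, and consequently $\nu\le0$ there.

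Let $\chi$ be the bump at scale $\ell/8$ centered in this $I_j$, normalized so that $\|\chi\|=1$. For $n$ large, both $\chi$ and $D^\top\chi$ are supported in $I_j$. Since $D\theta=n^{-m}\mathbf 1$,

$$c\sqrt\ell\,n^{-m}\le\langle\chi,D\theta\rangle=\langle\chi,\nu+\rho-De\rangle\le\|\rho_W\|+C\ell^{-m}\|e_W\| .$$

Multiplying by $n^m/\sqrt\ell$ and using $\ell^{m+1/2}\ge n^m$ proves (14). The lemma follows by summing (14) and taking $N$ to be $c_1$ times the number of good windows. □

### 6.4 Proof of Proposition 5.5

Put $m'=k'+1$. If $k'\le k$, then $x^{m'}/m'!$ belongs to $\mathcal H^s$, and Theorem 5.3 at order $k'$ gives the claim.

Suppose $k'>k$, so that $m'\ge2$. Let $D'$ be the $m'$-th difference matrix, and write the estimator as $\hat\beta=y-D'^\top u^*$. Take $g=H(x-1/2)_+^k$. The vector $D'\theta$ is nonzero, sums to zero, and is supported on at most $m'+1$ consecutive indices. It therefore has a positive entry and a negative entry within distance $m'$ of each other.

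We have $\|\hat\beta-y\|_\infty\le2^{m'}\lambda$ for every $H$. For large $H$, the vector $D'\hat\beta$ thus has the same two signs with probability at least $3/4$. By the optimality condition, $\bar u=\mathbb Eu^*/\lambda$ satisfies

$$\|\bar u\|_\infty\le1,\qquad \|\Delta\bar u\|_\infty\ge1/m' .$$

These inequalities force $\|\Delta^{m'}\bar u\|_\infty\ge c$. Otherwise, a pointwise limit of translates of such sequences would be a bounded nonconstant polynomial on $\mathbb Z$. The squared bias is therefore at least $c\lambda^2$.

On the other hand, a normalized bump $\chi$ at scale $C(1+\lambda^{2/3})$ satisfies $\lambda\|D'\chi\|_1\le1/2$. Hence $|\langle\chi,\hat\beta-y\rangle|\le1/2$, which gives $\mathbb E\langle\chi,\hat\beta-\theta\rangle^2\ge1/4$. Using disjoint bumps, we conclude that

$$\mathbb E\|\hat\beta-\theta\|^2\ge\max\Big\{c\lambda^2,\ \frac14\Big\lfloor\frac n{C(1+\lambda^{2/3})}\Big\rfloor\Big\}\ge c\,n^{3/4}\ge c\,n^{1/(2k+3)} .\qquad\square$$

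## 7 Discussion

We have shown that the iteration count of GDGA is a statistical tuning parameter whose effect cannot be reproduced by changing $\lambda$. For trend filtering of every order, stopping early gains exactly half a derivative of smoothness over the exact solution while still adapting to knots of arbitrary size. On piecewise smooth signals, solving (1) more accurately can raise the risk by a power of the sample size.

Our results have three limitations. The lower bounds for iterates in Section 5 concern plain GDGA with deterministic $(\lambda,t)$, and we have not proved them for the accelerated variant. The oracle inequality assumes exact inner minimization, which is automatic for the squared loss. Finally, although that inequality covers graph trend filtering, isotropic total variation and convex clustering, we have constructed the pair $(v,b)$ only on the line. Determining the gain from early stopping in those models is the natural next problem.
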